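\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\I}{\mathbb{I}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}

\title{A short proof of asymptotic normality for robust estimators of the Weibull tail coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Ling introduced huberized $M$-estimators of the Weibull tail
coefficient for truncated and for censored data, and showed that they are
consistent and asymptotically normal. We give a short, self-contained proof.
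It rests on the classical central limit theorem, on one inequality for bounded
monotone functions, and on one moment formula that yields the constants of both
estimators. The argument also covers misspecified models, and it corrects two
boundary cases of the original statements.

\medskip
\noindent\textbf{Keywords}: Weibull tail coefficient; $M$-estimator;
asymptotic normality; truncation; censoring

\noindent\textbf{JEL Classification}: C13

\noindent\textbf{Mathematics Subject Classification (2020)}: 62F12, 62F35, 62G32
\end{abstract}

\section{Introduction}\label{S1}

Many light-tailed risks are of Weibull type, that is,
$1-F(x)=\exp\{-c_0x^\alpha\ell(x)\}$ with $c_0>0$ and $\ell$ slowly varying.
The Weibull tail coefficient $\alpha>0$ is usually estimated from a vanishing
fraction of upper order statistics, see e.g., \citet{Girard} and \citet{GG}.
\citet{GL} proposed instead to clip the score of the model
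\[
F_W(x;\alpha)=1-\exp\{-c_0x^\alpha\},\quad x>0,
\]
with $c_0$ known. This follows \citet{Huber}; see \citet{BS} for Pareto tails.
The main theorem of Gong and Ling states that the resulting estimator is
asymptotically normal at rate $\sqrt n$, with an explicit variance. Our purpose
is to simplify its proof.

The estimators are built from the function
\[
h(s)=(c_0s-1)\ln s-1,\quad s>0.
\]
We have $h''(s)=c_0/s+1/s^2>0$, $h(1)=-1$ and $h(\infty)=\infty$. Hence, with
$s_0=\arg\min_{s\ge1}h(s)$, we have $h\le-1$ on $[1,s_0]$ and $h'>0$ on
$(s_0,\infty)$. Write $[y]_v^u=\min(\max(y,v),u)$. For $h(s_0)\le v<u<\infty$,
define $s_0\le a<b$ by $h(a)=v$ and $h(b)=u$, and put
\begin{equation}\label{H}
H(y)=h\big([y]_a^b\big),\quad y>0.
\end{equation}
The function $H$ is bounded, continuous and non-decreasing. It equals
$[h(y)]_v^u$ for $y\ge s_0$, and for all $y\ge1$ if $v\ge-1$.

\begin{definition}[\citealp{GL}]\label{D1}
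Let $X_1,\ldots,X_n$ be independent copies of a positive random variable $X$.
For $-1\le v<u<\infty$ put
\[
\tilde\psi(y;t)=H(y^t)-\tilde\mu,\qquad
\tilde\mu=v+\int_a^b e^{-c_0(s-1)}\,dh(s).
\]
The truncated estimator $\tilde T_n$ is a solution $t>0$ of
$\sum_{i:\,X_i\ge1}\tilde\psi(X_i;t)=0$.

Given $0<d_0\le d_1$, let $x_0=s_0^{1/d_0}$, $v_0=h(x_0^{d_1})$ and
$X_i^*=\max(X_i,x_0)$. For $v_0\le v<u<\infty$ put
\[
\psi^*(y;t)=H(y^t)-\mu^*,\qquad \mu^*=v+\int_a^b e^{-c_0s}\,dh(s).
\]
The censored estimator $T_n^*$ is a solution $t>0$ of
$\sum_{i=1}^n\psi^*(X_i^*;t)=0$.
\end{definition}

After the substitution $z=h(s)$, these are the explicit formulas in (1.5) and
(1.6) of \citet{GL}. They leave $\psi^*(y;t)$ undefined for $y^t<s_0$, which can
occur only if $t<d_0$; there \eqref{H} continues it by a constant.

A clipped equation may have several solutions or none. Throughout, a solution
means an arbitrary measurable choice. If there is none, the sum has constant
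sign by continuity, and we take the value $0$ if it is positive and $\infty$ if
it is negative. Consistency then shows that a solution exists with probability
tending to one, so this convention does not affect the limits.

All the asymptotics we need is contained in the following lemma, which is proved
in Section~\ref{S3}.

\begin{lemma}\label{L1}
Let $\psi(x;t)$ be bounded, measurable in $x$, and continuous and non-decreasing
in $t>0$. Put $\lambda(t)=E\psi(X;t)$ and $S_n(t)=\sum_{i=1}^n\psi(X_i;t)$. Let
$T_n$ be a solution of $S_n(t)=0$, and suppose that $\lambda(t_0)=0$.
\begin{enumerate}
\item[(i)] If $\lambda$ has a derivative $D>0$ at $t_0$, then
$\sqrt n(T_n-t_0)\tod N(0,V/D^2)$, where $V=E\psi^2(X;t_0)$. In particular,
$T_n\topr t_0$.
\item[(ii)] If $t_0$ is the only zero of $\lambda$, then $T_n\topr t_0$.
\end{enumerate}
\end{lemma}

The conclusions of the lemma are classical. \citet{GL} take them from
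\citet[Section~7.2]{Serfling}, whose argument goes back to \citet{Huber}. That
argument requires continuity of $t\mapsto E\psi^2(X;t)$ and verifies Lindeberg's
condition for a triangular array. To apply it, Gong and Ling evaluate two
moments by splitting each integral into three ranges, and they pass from the
random size of the truncated sample to $n$. They then repeat the calculations
for censored data. We know of no later proof specific to these estimators. Among
general methods, Theorem~2.1 of \citet{HP} can be applied to an antiderivative
of $\psi$. It avoids triangular arrays, but relies on a uniform convergence
lemma for random convex functions, a lemma comparing minimizers, and a variance
condition on a remainder. The approach of \citet{HG} relies on compact
differentiability.

Our proof is shorter for three reasons.
\begin{enumerate}
\item An increment $\Delta$ of $\psi$ in $t$ is bounded and has a fixed sign, so
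$E\Delta^2\le C|E\Delta|$. Thus the mean function alone controls the remainder.
No triangular array limit theorem, uniform convergence, second moment condition
or preliminary consistency proof is needed.
\item A discarded observation is counted as a zero summand. The sum then has
exactly $n$ independent terms, and no random sample size occurs.
\item Clipping the argument of $h$, as in \eqref{H}, gives a single formula for
both moments of both estimators, with no splitting of integrals.
\end{enumerate}
The underlying devices are not ours. Locating a root by the sign of a monotone
statistic is the method of \citet{HL} and \citet{Huber}. Treating the increment
by Chebyshev's inequality follows \citet{Ghosh}, who did so for sample
quantiles, where $|\Delta|$ is an indicator; \citet{HP} treat their remainder in
the same way. Our contribution is the reduction of the theorems of Gong and Ling
to these steps.

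Section~\ref{S2} states the results, and Section~\ref{S3} contains the proofs.

\section{Asymptotic results}\label{S2}

The theorems are numbered as in \citet{GL}, and the first is the main one. The
symbols $\topr$ and $\tod$ denote convergence in probability and in law as
$n\to\infty$.

\begin{theorem}\label{T1}
Let $X\sim F_W(x;\alpha_0)$ with $c_0,\alpha_0>0$, and let $-1\le v<u<\infty$.
Then $\tilde T_n\topr\alpha_0$ and
$\sqrt n(\tilde T_n-\alpha_0)\tod N(0,\tilde\sigma^2)$, where
\begin{equation}\label{var1}
\tilde\sigma^2=e^{c_0}\frac{\alpha_0^2}{c_0^2}\cdot
\frac{(v-\tilde\mu)^2+2\int_a^b[h(s)-\tilde\mu]e^{-c_0(s-1)}\,dh(s)}
{\left[\int_a^b s\ln s\;e^{-c_0(s-1)}\,dh(s)\right]^2}.
\end{equation}
\end{theorem}

\begin{remark}\label{R1}
\citet{GL} write the limits of integration as $\tilde h^\leftarrow(v)$ and
$\tilde h^\leftarrow(u)$, where
$\tilde h^\leftarrow(z)=\inf\{s\ge1:h(s)\ge z\}$. These are $a$ and $b$, except
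when $v=-1$ and $c_0<1$. In that case $\tilde h^\leftarrow(v)=1$, whereas the
correct limit is $a=1/c_0$, because $h$ is clipped on $(1,1/c_0)$. The two
choices give different values in general.
\end{remark}

\begin{theorem}\label{T2}
Let $X\sim F_W(x;\alpha_0)$ with $0<d_0\le\alpha_0\le d_1$, and let
$v_0\le v<u<\infty$. Then $T_n^*\topr\alpha_0$ and
$\sqrt n(T_n^*-\alpha_0)\tod N(0,\sigma^{*2})$, where
\begin{equation}\label{var2}
\sigma^{*2}=\frac{\alpha_0^2}{c_0^2}\cdot
\frac{(v-\mu^*)^2+2\int_a^b[h(s)-\mu^*]e^{-c_0s}\,dh(s)}
{\left[\int_a^b s\ln s\;e^{-c_0s}\,dh(s)\right]^2},
\end{equation}
unless simultaneously
\begin{equation}\label{corner}
c_0<1,\qquad d_0<d_1=\alpha_0,\qquad v=v_0.
\end{equation}
If $X_i^*$ is replaced by $X_i$ in the estimating equation, which leaves the
equation unchanged for $t\le d_1$, then the conclusion holds without exception.
\end{theorem}

\begin{remark}\label{R2}
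The case \eqref{corner} is not excluded in \citet{GL}. In that case the answer
depends on how the equation is continued beyond the parameter range $[d_0,d_1]$.
With the censored data kept for $t>d_1$, the estimator is still consistent, but
its limit law is not normal.
\end{remark}

We turn to misspecified models. The next two results hold for any distribution
$F$ on $(0,\infty)$, and in particular for those of Weibull type.

\begin{theorem}\label{T3}
Let $X\sim F$ with $p=P\{X\ge1\}>0$, and let $-1\le v<u<\infty$. If
$\tilde\lambda_F(t)=E[\tilde\psi(X;t)\mid X\ge1]$ has a unique zero $t_0$, then
$\tilde T_n\topr t_0$. If also $\tilde\lambda_F'(t_0)$ exists and is non-zero,
then
\[
\sqrt n(\tilde T_n-t_0)\tod
N\left(0,\frac{E[\tilde\psi^2(X;t_0)\mid X\ge1]}
{p\,[\tilde\lambda_F'(t_0)]^2}\right).
\]
\end{theorem}

For $1-F(x)=\exp\{-c_0x^{\alpha_0}\ell(x)\}$ continuous at $1$, the factor $1/p$
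is the $e^{c_0\ell(1)}$ of \citet{GL}.

\begin{theorem}\label{T4}
Let $X\sim F$ and $v_0\le v<u<\infty$. If $\lambda_F^*(t)=E\psi^*(X_1^*;t)$ has
a unique zero $t_0$, then $T_n^*\topr t_0$. If also $(\lambda_F^*)'(t_0)$ exists
and is non-zero, then
\[
\sqrt n(T_n^*-t_0)\tod
N\left(0,\frac{E\psi^{*2}(X_1^*;t_0)}{[(\lambda_F^*)'(t_0)]^2}\right).
\]
\end{theorem}

\section{Proofs}\label{S3}

The first two proofs below form the complete argument for the main theorem.

\begin{proof}[Proof of Lemma \ref{L1}]
Since $S_n$ is non-decreasing,
\begin{equation}\label{sandwich}
\{S_n(t)>0\}\subset\{T_n\le t\}\subset\{S_n(t)\ge0\},\quad t>0.
\end{equation}

(i) Fix $y\ne0$ and let $t_n=t_0+y/\sqrt n$, with $n$ so large that $t_n>0$. The
increment $\Delta_n=\psi(X;t_n)-\psi(X;t_0)$ has a fixed sign, and
$|\Delta_n|\le C:=2\sup|\psi|$. Therefore
\[
E\Delta_n^2\le C\,|E\Delta_n|=C\,|\lambda(t_n)|\to0.
\]
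The variable $[S_n(t_n)-S_n(t_0)]/\sqrt n$ has mean $\sqrt n\lambda(t_n)\to Dy$
and variance at most $E\Delta_n^2$. By Chebyshev's inequality it tends to $Dy$
in probability. The central limit theorem for $S_n(t_0)$ and Slutsky's lemma now
give
\[
S_n(t_n)/\sqrt n\tod Z+Dy,\qquad Z\sim N(0,V).
\]
The limit has no atom at $0$, even if $V=0$. Hence by \eqref{sandwich}
\[
P\{\sqrt n(T_n-t_0)\le y\}\to P\{Z+Dy\ge0\}=P\{-Z/D\le y\}.
\]
This holds for every $y\neq0$, which proves (i).

(ii) For $0<\epsilon<t_0$ we have
$\lambda(t_0-\epsilon)<0<\lambda(t_0+\epsilon)$. Apply the law of large numbers
and \eqref{sandwich} at $t=t_0\pm\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For a truncation point $\kappa\in\{0,1\}$ put
\begin{equation}\label{psi}
\psi(x;t)=[H(x^t)-\mu]\,\I\{x\ge\kappa\},\qquad
\mu=v+\int_a^be^{-c_0(s-\kappa)}\,dh(s).
\end{equation}
This function is bounded, and it is continuous and non-decreasing in $t$. For
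$\kappa=1$, the equation $S_n(t)=0$ is the one defining $\tilde T_n$. The case
$\kappa=0$ will serve for Theorem~\ref{T2}.

By \eqref{H} and the fundamental theorem of calculus, for $k=1,2$,
\begin{equation}\label{ftc}
[H(y)-\mu]^k=(v-\mu)^k+k\int_a^b[h(s)-\mu]^{k-1}\,\I\{y>s\}\,dh(s).
\end{equation}
Put $y=X^t$, multiply by $\I\{X\ge\kappa\}$ and take expectations. As
$X^t>s\ge1$ forces $X\ge\kappa$, we obtain
\begin{equation}\label{moment}
E\psi^k(X;t)=(v-\mu)^ke^{-c_0\kappa}
+k\int_a^b[h(s)-\mu]^{k-1}\exp\{-c_0s^{\alpha_0/t}\}\,dh(s).
\end{equation}
For $k=1$ this is $\lambda(t)$, which vanishes at $\alpha_0$ by the choice of
$\mu$. The integrand is smooth and $[a,b]$ is compact, so
\[
D=\lambda'(\alpha_0)=\frac{c_0}{\alpha_0}\int_a^bs\ln s\;e^{-c_0s}\,dh(s).
\]
This is positive, since $s>1$ and $h'(s)>0$ on $(a,b)$. For $k=2$ and
$t=\alpha_0$, formula \eqref{moment} gives $V$. Lemma~\ref{L1}(i) therefore
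yields consistency and asymptotic normality, with variance
\[
\frac V{D^2}=e^{c_0\kappa}\frac{\alpha_0^2}{c_0^2}\cdot
\frac{(v-\mu)^2+2\int_a^b[h(s)-\mu]e^{-c_0(s-\kappa)}\,dh(s)}
{\left[\int_a^bs\ln s\;e^{-c_0(s-\kappa)}\,dh(s)\right]^2}.
\]
For $\kappa=1$ this is \eqref{var1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The preceding calculation holds whenever $h(s_0)\le v<u<\infty$. With $\kappa=0$
it proves the assertion, including \eqref{var2}, for the equation with $X_i$ in
place of $X_i^*$. It remains to find the effect of censoring.

Since $x_0^{d_1}\ge s_0$ and $v_0\le v$, we have $x_0^{d_1}\le a$. Thus
$H((X_i^*)^t)=H(X_i^t)$ for $t\le d_1$, both sides being $v$ when $X_i<x_0$. In
particular, $V$ is unchanged. By \eqref{ftc}, censoring adds to $\lambda(t)$ the
term
\[
r(t)=\int_a^b\I\{s<x_0^t\}\big[1-\exp\{-c_0s^{\alpha_0/t}\}\big]\,dh(s),
\]
which is zero for $t\le\alpha_0$. If $x_0^{\alpha_0}<a$, then $r$ vanishes near
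$\alpha_0$. If $x_0^{\alpha_0}=a$, then its right derivative at $\alpha_0$ is
\[
\delta=(1-e^{-c_0a})\,h'(a)\,a\ln x_0.
\]
Now $x_0>1$ if and only if $h'(1)=c_0-1<0$, and in that case $h'(s_0)=0$. Hence
$r'(\alpha_0)=0$ unless $c_0<1$ and $x_0^{\alpha_0}=a>s_0=x_0^{d_0}$, which is
\eqref{corner}. Outside that case, Lemma~\ref{L1}(i) applies to the censored
equation with the same $D$ and $V$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T3} and \ref{T4}]
For Theorem~\ref{T3}, apply Lemma~\ref{L1} to \eqref{psi} with $\kappa=1$. Here
$\lambda=p\tilde\lambda_F$ and $V=p\,E[\tilde\psi^2(X;t_0)\mid X\ge1]$. For
Theorem~\ref{T4}, apply it to $\psi(x;t)=\psi^*(\max(x,x_0);t)$. In both cases
$\lambda$ is non-decreasing, so a non-zero derivative is positive.
\end{proof}

Finally, we verify that the two boundary corrections are necessary. The theorems
do not depend on these checks.

\begin{proof}[Proof of Remark \ref{R1}]
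Let $v=-1$ and $c_0<1$, so that $a=1/c_0$, and put $w(s)=e^{-c_0(s-1)}$. Let $Q$
be the last quotient in \eqref{var1}, and let $Q_1$ be the same quotient with
lower limits $1$. As $u\downarrow-1$, we have $\tilde\mu+1\sim(u+1)w(a)$, and so
\[
Q\to\frac{1-w(a)}{w(a)(a\ln a)^2},\qquad
Q_1\to\frac{2\int_1^a(h+1)w\,dh}{\left[\int_1^as\ln s\;w\,dh\right]^2}
=\frac{c_0\int_1^a(h+1)^2w\,ds}{\left[\int_1^ah(h+1)w\,ds\right]^2}.
\]
The equality follows by partial integration, using $h(1)=h(a)=-1$ and
$(s\ln s\;w)'=-hw$. As $c_0\uparrow1$, we have $w\to1$ and
$h(s)+1\sim-(s-1)(a-s)$ uniformly on $(1,a)$. The two limits are then asymptotic
to $1/(a-1)$ and $6/[5(a-1)]$, respectively. Hence $Q$ and $Q_1$ are not
identically equal.
\end{proof}

\begin{proof}[Proof of Remark \ref{R2}]
Under \eqref{corner}, the censored mean function has left derivative $D$ and
right derivative $D+\delta>D$ at $\alpha_0$. Also $V>0$, since $H(X^{\alpha_0})$
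is not constant. The proof of Lemma~\ref{L1}(i) uses only the derivative on the
side given by the sign of $y$. With $\Phi$ the standard normal distribution
function, it shows that
\[
P\{\sqrt n(T_n^*-\alpha_0)\le y\}\to
\begin{cases}
\Phi\big(Dy/\sqrt V\big),&y<0,\\
\Phi\big((D+\delta)y/\sqrt V\big),&y>0.
\end{cases}
\]
This is a proper limit law, so $T_n^*$ is consistent, but it is not a normal
law.
\end{proof}

\end{document}
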